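# TRIMMED $k$-MEANS: A SHORT PROOF OF EXISTENCE AND CONSISTENCY

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorems of Cuesta-Albertos, Gordaliza and Matrán on trimmed $k$-means in $\mathbb R^p$. For any continuous nondecreasing penalty, trimmed $k$-means exist, and they are strongly consistent when the population solution is unique. The trimming is eliminated by writing the criterion as a tail integral, which is jointly continuous in the distribution and the centers, even when centers are allowed at infinity. Both theorems then follow by compactness. The distribution is not required to be continuous.

*AMS subject classifications.* Primary 62H30, 60F15; secondary 62F35.

*Key words and phrases.* Trimmed $k$-means, consistency, weak convergence, compactification.

**1. Introduction.** A single remote observation can capture one of the centers in $k$-means clustering. Building on Gordaliza (1991), Cuesta-Albertos, Gordaliza and Matrán (1997), hereafter CGM, responded with the following problem:

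> Given a probability $P$ on $\mathbb R^p$, discard at most a proportion $\alpha$ of its mass and place $k$ centers, making both choices so as to minimize the average, over the retained mass, of a penalty $\Phi$ of the distance to the nearest center.

They proved that a solution, called a trimmed $k$-mean, always exists (their Theorem 3.1). When $P$ is continuous and the solution is unique, they also proved that it is stable under weak convergence, and hence strongly consistent (their Theorem 3.4, Corollary 3.5 and Theorem 3.6). This is the trimmed counterpart of the theorem of Pollard (1981).

Their proof faces two obstacles. Optimal trimming functions jump across spheres that move with the centers, and some centers may escape to infinity. Each obstacle is handled once for existence and again for consistency.

Later work has carried the theory to other settings. Brécheteau, Fischer and Levrard (2021) treat Bregman divergences, proving almost sure convergence of the centers under absolute continuity and a moment condition. For the quadratic penalty in Wasserstein space, del Barrio, Cuesta-Albertos, Matrán and Mayo-Íscar (2019, Theorems 2.3 and 2.4) already state consistency without a continuity assumption. They obtain it by combining a consistency theorem for the untrimmed problem with the arguments of Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán (2018) for $k=1$.

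The proof given here covers every penalty allowed by CGM and avoids both obstacles. We first minimize over the trimming explicitly, so that no limit of trimming functions or radii is ever taken. We then admit $\infty$ as a center, so that the parameter space is compact and no bound on the centers is needed. The only analytic step left is a passage to the limit in an integral over the half-line.

The ingredients have well-known sources. The optimality of trimming outside balls is due to Gordaliza (1991) and CGM, and its proof by stochastic ordering appears in Álvarez-Esteban et al. (2018, Proposition 3.4). The trimmed criterion is treated as an $L$-functional of the law of the loss by Maurer, Parletta, Paudice and Pontil (2021). For $k=1$ and the quadratic penalty, it is the squared distance to a measure of Chazal, Cohen-Steiner and Mérigot (2011). Weak continuity of trimmed $L$-functionals is classical [Huber (1981), Chapter 3], and the tail-integral form is standard for distortion risk measures [see Krätschmer, Schied and Zähle (2014)]. Compactifying the parameter space belongs to the method of Wald (1949) and Kiefer and Wolfowitz (1956), and our passage to minimizers is the argument of the maximum theorem of Berge (1963). We deduce consistency from weak continuity as in Cuesta-Albertos and Matrán (1988) and CGM. What this note adds is the observation that the criterion stays jointly continuous on the compactified space, and that this suffices for both theorems.

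Section 2 states the two lemmas we need and Section 3 the theorems. Section 4 treats the sample version that discards whole observations. The main proofs are in the Appendix and use no result from the literature on trimming or clustering.

**2. Notation and preliminary results.** Fix integers $p,k\ge1$ and $\alpha\in(0,1)$, and put $h=1-\alpha$. Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $\Phi(\infty):=\lim_{r\to\infty}\Phi(r)\in[0,\infty]$. The letters $P$, $P_n$ denote Borel probabilities on $\mathbb R^p$. A *$k$-set* is a subset of $\mathbb R^p$ with exactly $k$ points, $d(x,M)$ is the Euclidean distance from $x$ to $M$, and $d_H$ is the Hausdorff distance. We write
$$f_M(x)=\Phi(d(x,M)).$$

A *trimming function* for $P$ is a Borel map $\tau:\mathbb R^p\to[0,1]$ with $\int\tau\,dP\ge h$. Let $P^\tau$ be the probability with density $\tau/\int\tau\,dP$ with respect to $P$. Note that $P^\tau\le P/h$. The *trimmed $k$-variation* of $P$ is
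$$V(P)=\inf_{\tau,M}\int f_M\,dP^\tau, \tag{1}$$
where $\tau$ ranges over trimming functions and $M$ over $k$-sets. If $(\tau,M)$ attains the infimum, $M$ is a *trimmed $k$-mean* of $P$. This is the problem of Section 2 of CGM, written in terms of distributions.

Let $\mathbb R^p\cup\{\infty\}$ be the one-point compactification of $\mathbb R^p$, and consider the compact metrizable space
$$K=(\mathbb R^p\cup\{\infty\})^k .$$
We identify a $k$-set with any of its orderings. The other elements of $K$, those with an infinite or a repeated entry, are called *degenerate*. For $M=(m_1,\dots,m_k)\in K$, put $d(x,M)=\min_i\|x-m_i\|$, with $\|x-\infty\|=\infty$, and define $f_M$ as before. If $x_n\to x$ in $\mathbb R^p$ and $m_n\to\infty$, then $\|x_n-m_n\|\to\infty$. Hence
$$(x,M)\mapsto f_M(x)\quad\text{is continuous from }\mathbb R^p\times K\text{ to }[0,\infty]. \tag{2}$$

Everything rests on the functional
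$$W(P,M)=\int_0^\infty\Big(1-\frac{P[f_M\le t]}{h}\Big)^{+}dt,\qquad M\in K. \tag{3}$$
The integrand lies in $[0,1]$ and vanishes for $t\ge\Phi(\infty)$, so $W\le\Phi(\infty)$. If $M$ has a finite entry, the integrand vanishes for all large $t$, so $W(P,M)<\infty$.

LEMMA 2.1. *For every $P$ and every $M\in K$,*
$$W(P,M)=\min_\tau\int f_M\,dP^\tau,$$
*the minimum over trimming functions being attained.*

LEMMA 2.2. *If $P_n\to P$ weakly and $M_n\to M$ in $K$, then $W(P_n,M_n)\to W(P,M)$ in $[0,\infty]$.*

REMARK 2.1. The finite entries of a degenerate $M$ form a set of fewer than $k$ points, which is contained in infinitely many $k$-sets $N$. Each of these satisfies $f_N\le f_M$, and so $W(P,N)\le W(P,M)$. Together with Lemma 2.1, this gives:

(i) $V(P)=\inf_K W(P,\cdot)<\infty$, and the trimmed $k$-means of $P$ are exactly the $k$-sets that minimize $W(P,\cdot)$ on $K$;

(ii) if $W(P,\cdot)$ has a degenerate minimizer, then $P$ has infinitely many trimmed $k$-means.

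**3. Existence and consistency of trimmed $k$-means.** We begin with existence.

THEOREM 3.1 (Existence). *For $\Phi$ continuous and nondecreasing, every probability $P$ on $\mathbb R^p$ has a trimmed $k$-mean.*

The case of equality in Lemma 2.1 also recovers the description of the optimal regions in Corollary 3.2 of CGM. It is not used in the other proofs.

COROLLARY 3.2. *Suppose in addition that $\Phi$ is strictly increasing. Let $(\tau,M)$ attain* (1), *and let $r$ be the least nonnegative number with $P[d(\cdot,M)\le r]\ge h$. Then*
$$I_{[d(\cdot,M)<r]}\le\tau\le I_{[d(\cdot,M)\le r]},\qquad P\text{-a.e.}$$
*If $P$ is absolutely continuous, the three functions agree $P$-a.e.*

The next result contains Theorem 3.4 and Corollary 3.5 of CGM, since almost sure convergence of random vectors implies weak convergence of their laws.

THEOREM 3.3 (Continuity). *Let $\Phi$ be continuous and nondecreasing, let $P_n\to P$ weakly, and let $M_n$ be any trimmed $k$-mean of $P_n$. Then:*

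(a) $V(P_n)\to V(P)$;

(b) *if $P$ has a unique trimmed $k$-mean $M_0$, then $d_H(M_n,M_0)\to0$.*

Applied to empirical measures, this yields Theorem 3.6 of CGM without its continuity hypothesis on $P$.

THEOREM 3.4 (Strong consistency). *Let $\Phi$ be continuous and nondecreasing. Let $X_1,X_2,\dots$ be independent with law $P$, and let $P_n^\omega=n^{-1}\sum_{i\le n}\delta_{X_i(\omega)}$. For almost every $\omega$:*

(a) $V(P_n^\omega)\to V(P)$;

(b) *if $P$ has a unique trimmed $k$-mean $M_0$, then $d_H(M_n^\omega,M_0)\to0$ for every choice of trimmed $k$-means $M_n^\omega$ of $P_n^\omega$.*

PROOF. The empirical measures of an i.i.d. sequence in a separable metric space converge weakly to the common law with probability one [Varadarajan (1958)]. Apply Theorem 3.3 at each $\omega$ where this convergence holds. □

**4. Application.** In practice one usually discards $\lfloor n\alpha\rfloor$ whole observations. That is, with $j_n=n-\lfloor n\alpha\rfloor$, one chooses a $k$-set $M$ to minimize the average of the $j_n$ smallest values among $f_M(X_1),\dots,f_M(X_n)$. The same proof covers this version.

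Take $n\ge1/\alpha$. In (3), replace $P$ by $P_n^\omega$ and $h$ by $h_n=j_n/n\in(0,1)$. The integrand becomes the proportion of those $j_n$ values that exceed $t$, so the integral is their average. A minimizer therefore exists by Theorem 3.1. Moreover $h_n\to h$, and the proofs of Lemma 2.2 and Theorem 3.3 remain valid when $h_n$ replaces $h$ in the $n$th problem. Thus, almost surely, the minimal averages converge to $V(P)$. If $P$ has a unique trimmed $k$-mean, the minimizing $k$-sets also converge to it almost surely.

**5. Conclusions.** Existence and consistency of trimmed $k$-means both come from the continuity of (3) and the compactness of $K$. Lemma 2.1 supplies what is needed from the three preliminary results in Section 2 of CGM. Lemma 2.2 replaces their Proposition A.1 and both of their analyses of divergent centers. Their boundedness Lemmas A.3 and A.4, their strict improvement result (Proposition A.2) and the Skorohod representation are no longer needed.

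Three hypotheses disappear as well: continuity of $P$, $\Phi(0)=0$, and $\Phi(r)<\Phi(\infty)$ for all $r$. Convergence of the centers does require some hypothesis such as uniqueness. For $P_n=P=\delta_0$ on the line and $k=2$, the sets $\{0,n\}$ are all optimal.

## APPENDIX

Besides bounded convergence and Fatou's lemma, we use three textbook facts about convergence in distribution, written $\Rightarrow$, in separable metric spaces [Billingsley (1999), Sections 2 and 3]. If $Z_n\Rightarrow Z$, then:

1. $(Z_n,c_n)\Rightarrow(Z,c)$ for nonrandom $c_n\to c$;
2. $g(Z_n)\Rightarrow g(Z)$ for continuous $g$;
3. $\Pr[Z_n\in A]\to\Pr[Z\in A]$ for Borel sets $A$ with $\Pr[Z\in\partial A]=0$.

PROOF OF LEMMA 2.1. For every trimming function $\tau$, the bound $P^\tau\le P/h$ gives
$$P^\tau[f_M>t]\ge\Big(1-\frac{P[f_M\le t]}{h}\Big)^+,\qquad t\ge0. \tag{4}$$
Integrating in $t$, we obtain $\int f_M\,dP^\tau\ge W(P,M)$.

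To attain equality, write $d=d(\cdot,M)$ and let $r$ be the least element of $[0,\infty]$ with $P[d\le r]\ge h$. Then $P[d<r]\le h$, so
$$\tau=I_{[d<r]}+c\,I_{[d=r]}$$
has integral $h$ for some $c\in[0,1]$. If $t<\Phi(r)$, then $\tau=1$ on $[f_M\le t]$, and so $P^\tau[f_M\le t]=P[f_M\le t]/h$. If $t\ge\Phi(r)$, then $\tau=0$ on $[f_M>t]$, and so $P^\tau[f_M>t]=0$. In both cases (4) is an equality. □

PROOF OF LEMMA 2.2. Let $X_n$ and $X$ have laws $P_n$ and $P$. Then $(X_n,M_n)\Rightarrow(X,M)$, and (2) gives $f_{M_n}(X_n)\Rightarrow f_M(X)$ in $[0,\infty]$. Hence
$$F_n(t):=P_n[f_{M_n}\le t]\longrightarrow F(t):=P[f_M\le t]$$
for every $t\ge 0$ outside the countable set $D$ of atoms of $f_M(X)$. The integrands in (3), which lie in $[0,1]$, therefore converge almost everywhere.

If $M$ has a finite entry, then $f_M$ is finite, so there is a finite $T\notin D$ with $F(T)>h$. For large $n$ we also have $F_n(T)>h$, and the integrands then vanish on $[T,\infty)$. Bounded convergence on $[0,T]$ gives the result.

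If $M$ has no finite entry, then $f_M\equiv\Phi(\infty)$, so $W(P,M)=\Phi(\infty)\ge W(P_n,M_n)$ for all $n$. Fatou's lemma gives $\liminf_n W(P_n,M_n)\ge W(P,M)$, which completes the proof. □

PROOF OF THEOREM 3.1. By Lemma 2.2, $W(P,\cdot)$ is continuous on the compact space $K$, so it has a minimizer. Apply Remark 2.1(i) if this minimizer is a $k$-set, and Remark 2.1(ii) if it is degenerate. □

PROOF OF THEOREM 3.3. It is enough to show that every subsequence has a further subsequence along which the conclusions hold. Order each $M_n$ arbitrarily. Since $K$ is compact, we may thus assume that
$$M_n=(m_1^n,\dots,m_k^n)\to M=(m_1,\dots,m_k)\quad\text{in }K.$$
For every $N\in K$, Lemma 2.2 and Remark 2.1(i) give
$$W(P,M)=\lim_n W(P_n,M_n)\le\lim_n W(P_n,N)=W(P,N).$$
So $M$ minimizes $W(P,\cdot)$, and $V(P_n)=W(P_n,M_n)\to W(P,M)=V(P)$. This is (a).

Under the hypothesis of (b), Remark 2.1(ii) shows that $M$ is not degenerate. It is therefore an ordering of $M_0$, and
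$$d_H(M_n,M_0)\le\max_i\|m_i^n-m_i\|\to0.\qquad\square$$

The proofs of existence and consistency are now complete. Only the description of the optimal regions remains.

PROOF OF COROLLARY 3.2. By optimality and Lemma 2.1, the two sides of (4) have the same finite integral. They are ordered and right-continuous in $t$, so they agree for all $t\ge0$. Write $d=d(\cdot,M)$ and take $t=\Phi(\rho)$. Since $\Phi$ is strictly increasing,
$$P^\tau[d\le\rho]=\min\{1,P[d\le\rho]/h\},\qquad\rho\ge0.$$
The choice $\rho=r$ shows that $\tau=0$, $P$-a.e., on $[d>r]$. If $r=0$, the set $[d<r]$ is empty. If $r>0$, letting $\rho\uparrow r$ gives
$$P[d<r]=h\,P^\tau[d<r]\le\int_{[d<r]}\tau\,dP,$$
so $\tau=1$, $P$-a.e., on $[d<r]$. Finally, $[d=r]$ lies in a finite union of spheres and is therefore Lebesgue null. □

## REFERENCES

Where an arXiv number is given, statement numbers refer to the arXiv version.

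ÁLVAREZ-ESTEBAN, P. C., DEL BARRIO, E., CUESTA-ALBERTOS, J. A. and MATRÁN, C. (2018). Wide consensus aggregation in the Wasserstein space. Application to location-scatter families. *Bernoulli* **24** 3147–3179. arXiv:1511.05350.

BERGE, C. (1963). *Topological Spaces*. Oliver and Boyd, Edinburgh.

BILLINGSLEY, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

BRÉCHETEAU, C., FISCHER, A. and LEVRARD, C. (2021). Robust Bregman clustering. *Ann. Statist.* **49** 1679–1701. arXiv:1812.04356.

CHAZAL, F., COHEN-STEINER, D. and MÉRIGOT, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* **11** 733–751.

CUESTA-ALBERTOS, J. A., GORDALIZA, A. and MATRÁN, C. (1997). Trimmed $k$-means: an attempt to robustify quantizers. *Ann. Statist.* **25** 553–576.

CUESTA-ALBERTOS, J. A. and MATRÁN, C. (1988). The strong law of large numbers for $k$-means and best possible nets of Banach valued random variables. *Probab. Theory Related Fields* **78** 523–534.

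DEL BARRIO, E., CUESTA-ALBERTOS, J. A., MATRÁN, C. and MAYO-ÍSCAR, A. (2019). Robust clustering tools based on optimal transportation. *Statist. Comput.* **29** 139–160. arXiv:1607.01179.

GORDALIZA, A. (1991). Best approximations to random variables based on trimming procedures. *J. Approx. Theory* **64** 162–180.

HUBER, P. J. (1981). *Robust Statistics*. Wiley, New York.

KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

KRÄTSCHMER, V., SCHIED, A. and ZÄHLE, H. (2014). Comparative and qualitative robustness for law-invariant risk measures. *Finance Stoch.* **18** 271–295. arXiv:1204.2458.

MAURER, A., PARLETTA, D. A., PAUDICE, A. and PONTIL, M. (2021). Robust unsupervised learning via L-statistic minimization. In *Proceedings of the 38th International Conference on Machine Learning*. arXiv:2012.07399.

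POLLARD, D. (1981). Strong consistency of $k$-means clustering. *Ann. Statist.* **9** 135–140.

VARADARAJAN, V. S. (1958). On the convergence of sample probability distributions. *Sankhyā* **19** 23–26.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.
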